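# MARKOV DECISION PROCESSES WITH LEARNING BY DOING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning curve can be put into a Markov Decision Process as a function of time, which makes it part of the discount function. We ask what happens if each action instead improves with the number of times it has been used.

We show that a finite deterministic model with exponential discounting then has an N-stationary optimal policy, for arbitrary bounded nondecreasing learning curves. The discount functions with this property are exactly those that are eventually exponential.

We then determine how much is lost by being stationary from the start. With $m$ state-action pairs and nonnegative rewards, the worst ratio of the optimal value to the best stationary value is $(1+o(1))\ln m/\ln\ln m$. We conclude with two examples showing that neither N-stationarity nor this bound survives random transitions.

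**Contents.** 1. Introduction. 2. Deterministic models. 3. General discount functions. 4. The price of stationarity. 5. Random transitions.

## 1. Introduction

1.1. **The model.** We consider decision processes made of the following parts:

- A finite state space $\mathbf X$ and an initial state $x$.
- Finite, nonempty, pairwise disjoint action sets $\mathbf A(y)$, $y\in\mathbf X$, with $m$ actions in all.
- Transition probabilities $p(z|a)$. The model is *deterministic* if each is 0 or 1.
- For each action $a$, a *learning curve*: a bounded sequence $r_a(0)\le r_a(1)\le\cdots$.
- A positive, summable discount function $f$. Except in Section 3, $f(n)=\beta^n$ with $0<\beta<1$.

An action that has already been used $k$ times pays $r_a(k)$. The criterion is therefore

$$V(x;\pi)=\mathbb E^\pi_x\sum_{n=0}^\infty f(n)\,r_{a_n}(k_n),\qquad k_n=\#\{i<n: a_i=a_n\}. \tag{1.1}$$

Let $V$ be its supremum over all history-dependent policies. A policy is *optimal* if it attains $V$ for the given initial state. A deterministic Markov policy is *N-stationary* if $\pi(y,n)=\pi(y,N)$ for all $y$ and all $n\ge N$, and *stationary* if $N=0$.

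We will use the classical fact that with constant curves and $f(n)=\beta^n$, some stationary policy is optimal from every state [4, Chapter 6].

1.2. **Two clocks for learning.** Feinberg and Shwartz [3] proved that finite models with several discount factors have N-stationary optimal policies. Carmon [1], and Carmon and Shwartz [2], extended this to discount functions that are suitable infinite sums of exponentials.

One motivation in [1] is learning. If improvement is common to all states and actions, then a learning curve $g$ simply produces the discount function $\beta^ng(n)$. The method of [1] does not reach power-law curves. Moreover, Example 4.3 of [1] shows that a monotone discount function may admit no N-stationary optimal policy, even in a deterministic model.

In that formulation an action improves whether or not it is practised. The learning curves of Wright [5] and Arrow [6] are functions of accumulated experience, and this leads to (1.1). We ask whether monotonicity gives stationarity when learning runs on this second clock.

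1.3. **Earlier work and results.** The closest results we know concern bandits. With a single state, it is optimal to repeat one improving action forever. See Gittins [7] for the discounted case, and Heidari, Kearns and Roth [8] for a finite horizon. Song et al. [9, Corollary 1] allow a set of actions in each round. They show that with additive rewards and concave curves, repeating one set is optimal over a finite horizon. Genalti et al. [10] let the use of one arm improve others, and show that the problem becomes NP-hard.

In all of these models, every round takes the same time. In a deterministic MDP, cycles of different lengths share actions, and it can pay to practise on one cycle and then move to another. We prove that:

- An N-stationary optimal policy nevertheless exists, with no regularity assumption on the curves (Theorem 2.2).
- This property characterizes eventually exponential discounting (Theorem 3.1).
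- The best stationary policy can lose a factor of $(1+o(1))\ln m/\ln\ln m$, and never loses more (Theorem 4.1).

The last result takes most of the work. We use two standard devices, interchange arguments and loop erasure.

1.4. **Walks.** In a deterministic model the actions are the edges of a directed graph, and a deterministic policy generates a walk $w$ from $x$. We write $V(w)$ for the value of a finite or infinite walk, and $|w|$ for its length.

- A *loop* of a walk is a nonempty block of consecutive steps that ends in the state where it began.
- A *cycle* is a closed walk whose steps start at distinct states.
- The *use* $(a,k)$ is the step at which $a$ is taken after $k$ earlier uses. Its time is $T_a(k)$, with $T_a(k)=\infty$ if there is no such step.
- A *return* of $a$ is a loop that starts with one use of $a$ and stops just before the next.

The infinite walks from $x$ form a compact space on which $V(w)$ is continuous, so an optimal walk exists. The walks generated by N-stationary policies are exactly those of the form $PC^\infty$, with $P$ finite and $C$ a cycle.

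## 2. Deterministic models

2.1. **An exchange inequality.** Put $d_a(0)=r_a(0)$, and $d_a(K)=r_a(K)-r_a(K-1)\ge0$ for $K\geq1$. Then

$$V(w)=\sum_a\sum_{K\ge0}d_a(K)F_{a,K}(w),\qquad F_{a,K}(w)=\sum_{k\ge K}\beta^{T_a(k)}, \tag{2.1}$$

and the sums converge absolutely.

**Lemma 2.1.** *Let $w=PCQ$ be an infinite walk, where $C$ is a cycle, and let $\alpha=\beta^{|C|}$. Suppose that in $CQ$, every return of an action of $C$ has length at least $|C|$. Then*

$$V(w)\le\alpha V(PQ)+(1-\alpha)V(PC^\infty). \tag{2.2}$$

*If the curves are strictly increasing, equality forces $w=PC^\infty$.*

*Proof.* The prefix $P$ contributes equally to both sides. Its only other effects are to shift the curves and to multiply the later rewards by $\beta^{|P|}$. We may therefore take $P$ empty.

Actions outside $C$ contribute equally to both sides. For $a$ in $C$, with $T_a$ referring to $w$,

$$\alpha F_{a,K}(Q)=\sum_{k\ge K+1}\beta^{T_a(k)},\qquad (1-\alpha)F_{a,K}(C^\infty)=\beta^{T_a(0)+K|C|}.$$

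So the right side of (2.2) exceeds the left by

$$\sum_{a\in C}\sum_{K\ge1}d_a(K)\left(\beta^{T_a(0)+K|C|}-\beta^{T_a(K)}\right).$$

By hypothesis every term is nonnegative. If all $d_a(K)$ with $K\ge1$ are positive, equality gives $T_a(K)=T_a(0)+K|C|$ for all $a\in C$ and all $K$. This means that $w=C^\infty$. □

2.2. **N-stationary policies.**

**Theorem 2.2.** *Consider a finite deterministic model with $f(n)=\beta^n$. Let $w=PCQ$ be an optimal walk, where $C$ is a shortest loop of $w$. Then $PC^\infty$ is optimal. In particular, there is an N-stationary optimal policy. If the curves are strictly increasing, then $w=PC^\infty$.*

*Proof.* A shortest loop is a cycle, and no return is shorter than it. Lemma 2.1 gives

$$V=V(w)\le\alpha V(PQ)+(1-\alpha)V(PC^\infty)\le V.$$

Hence $V(PC^\infty)=V$, and equality holds in (2.2). □

The theorem covers exponential, power-law, S-shaped and irregular curves, in any combination.

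## 3. General discount functions

With constant rewards, requiring stationarity from time zero singles out exponential weights among summable ones [11]. Requiring only N-stationarity allows many more [1, 2]. Learning by doing removes almost all of this extra freedom.

**Theorem 3.1.** *For a positive summable $f$, the following are equivalent:*

*(i) Every finite deterministic model with criterion (1.1) has an N-stationary optimal policy.*

*(ii) The ratio $f(n+1)/f(n)$ is eventually constant.*

*Proof.* Assume (ii). Follow an optimal walk until the ratio becomes constant, and apply Theorem 2.2 to the remaining problem, with the shifted curves. This gives (i).

Now assume that (ii) fails, and put $\gamma(n)=f(n+1)/f(n)$.

*Case 1: $\gamma$ has no limit in $[0,\infty]$.* Every residue class modulo 2 meets every class modulo 3 infinitely often. So for some $L\in\{2,3\}$, $\gamma$ has no limit along some class modulo $L$. Choose $b$ strictly between its lower and upper limits along that class.

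Take two cycles of length $L$ that share only one state, and an initial path that reaches this state at a time in the chosen class. The first two actions of one cycle pay the constants $-b$ and $1$. All other rewards are zero. At each visit, an optimal walk must take that cycle if $\gamma(n)>b$, and the other if $\gamma(n)<b$. Thus (i) fails.

*Case 2: $\gamma(n)\to b$.* Summability gives $b\in[0,1]$. Take an action from $x$ to $y$ with curve $-c(k)$, followed by several disjoint paths from $y$ back to $x$ with constant rewards. Here $c$ ranges over the space $\mathcal C$ of nonincreasing sequences in $[0,1]$, which is compact and metrizable in the product topology.

We will choose the paths so that one cycle $A$ has the following two properties:

- (a) If $c$ is eventually zero, no walk $PC^\infty$ with $C\neq A$ is optimal.
- (b) If $c$ is eventually a constant $c_0>0$, no walk $PA^\infty$ is optimal.

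Both kinds of sequence are dense in $\mathcal C$. The set of $c$ for which a given walk $PC^\infty$ is optimal is closed, so by (a) and (b) it is nowhere dense. There are countably many such walks. By Baire's theorem, some $c$ makes none of them optimal, and (i) fails.

Suppose first that $b=0$. Use two paths, with rewards $(0)$ and $(0,0,-1)$, giving cycles $A$ and $B$. Property (a) is clear. For (b), switching from $A^\infty$ to $B^\infty$ at a late visit to $x$, at time $n$, gains $(c_0-o(1))f(n+2)$.

Suppose next that $b>0$. Put $h(n)=f(n+1)-bf(n)$, so that $h(n)=o(f(n))$. Since (ii) fails, there is a sign $u=\pm1$ with $uh(n)>0$ infinitely often. Use three paths, with rewards $(-ub,u)$, $(0,0,0)$ and $(0,0,0,0)$. They give cycles $A,B,B'$ of lengths 3, 4, 5.

Using $B$ and $B'$, we can be at $x$ at any sufficiently late time. We can then run $A$ once and collect $uh(n)>0$. This proves (a).

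For (b), let $S(n)=\sum_{i\ge0}f(n+i)$. Grouping the terms in blocks of length $L$ gives

$$\frac{1}{S(n)}\sum_{j\ge0}f(n+Lj)\longrightarrow\frac1{1+b+\dots+b^{L-1}}.$$

The limit decreases strictly with $L$. So switching from $A^\infty$ to $B^\infty$ at a late visit to $x$ saves at least a fixed positive multiple of $S(n)$ on the learning action. It changes the other rewards by $o(S(n))$. □

Thus the quasi-hyperbolic function $[1,\delta\beta,\delta\beta^2,\dots]$ has property (i). Summable hyperbolic functions do not, and neither does a sum of two distinct exponentials.

## 4. The price of stationarity

4.1. **The result.** In this section the model is deterministic and the curves are nonnegative. Let $W$ be the largest value of a stationary policy. Let $\Pi(m)$ be the supremum of $V/W$ over all $\beta\in(0,1)$ and all such models with at most $m$ actions and $W>0$.

**Theorem 4.1.** *As $m\to\infty$,*

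$$\Pi(m)=(1+o(1))\frac{\ln m}{\ln\ln m}.$$

For the upper bound, we divide an optimal walk into windows, in each of which the useful actions recur at almost the same pace. Each window earns at most about $W$. Whenever the pace quickens, the earlier, slower practice becomes time that a stationary policy would have saved. After about $\ln m/\ln\ln m$ windows, these savings make all further windows negligible.

4.2. **Delay.** Discard the states unreachable from $x$. Let $D(y)$ be the length of a shortest path from $x$ to $y$, and put $\eta=-\ln\beta$. The *delay* of an action $a$ from $y$ to $z$ is

$$\rho(a)=\eta\,(1+D(y)-D(z))\ge0 .$$

The delay of a finite walk is the sum over its steps. Shortest paths from $x$ have delay 0, and a closed walk $Z$ has delay $\eta|Z|$.

For a walk from $x$, let $s_n$ be the delay of its first $n$ steps. We call $s_a(k)=s_{T_a(k)}$ the delay of the use $(a,k)$, and set it to $\infty$ if that use does not occur. For $a\in\mathbf A(y)$ and $L>0$, define

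$$R_a(k)=\beta^{D(y)}r_a(k),\qquad B_a(L)=\sum_{k\ge0}R_a(k)e^{-kL}.$$

The use $(a,k)$ then earns $R_a(k)e^{-s_a(k)}$.

**Lemma 4.2.** *(i) If $Z=a_1\cdots a_t$ is a closed walk of delay $L$, then*

$$\sum_{i=1}^t e^{-\rho(a_1\cdots a_{i-1})}B_{a_i}(L)\le W .$$

*(ii) Let $Z$ be a loop of delay $L$ in a walk from $x$. For each use $(a,j)$ in $Z$, put $\sigma=s_a(j)-jL$. Then for every real $G$,*

$$\sum_{(a,j)\in Z:\ \sigma\ge G}e^{-\sigma}B_a(L)\le e^{-G}W .$$

*Proof.* (i) Let $P$ be a shortest path from $x$ to the start of $Z$. Regard the steps of $P$ and $Z$ as distinct actions, each with its own copy of the appropriate curve. This does not change $W$, because a stationary policy uses only one action at each state. The sum is now at most $V(PZ^\infty)$.

Follow $PZ^\infty$, erasing each loop as soon as it closes. When a loop $A$ is about to be erased, the current walk has the form $QA(Z')^\infty$. Here $Z'$ is a rotation of $Z$, and $QA^\infty$ is generated by a stationary policy.

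A step is erased no later than the next visit to its starting state. So the actions of $Z$ that occur in $A$ were taken within the last $|Z|$ steps of the original walk, and they form a subsequence of $Z'$.

For such an action $a$, write $A=A_1aA_2$ and $Z'=Z_1aZ_2$. The actions of $P$ have delay zero, so $\rho(A_1)\le\rho(Z_1)$ and $\rho(A)\le L$. The first return of $a$ is $aA_2Z_1$, which therefore has delay at least $\rho(A)$. Its later returns have delay $L$, and the actions of $P$ never return. Since the delay of a closed walk is proportional to its length, Lemma 2.1 applies:

$$V(QA(Z')^\infty)-W\le\beta^{|A|}\left(V(Q(Z')^\infty)-W\right).$$

Values are bounded, so iterating gives $V(PZ^\infty)\le W$.

(ii) For every step of $Z$, let $\sigma'\in[G,G+L)$ be congruent to its $\sigma$ modulo $L$. Then $\sigma'\le\sigma$ whenever $\sigma\ge G$.

From one step to the next, cyclically, $\sigma'$ grows by the delay of the step and drops by a nonnegative multiple of $L$. The delays sum to $L$, so there is exactly one drop. Rotate $Z$ to start just after it. Then $\sigma'_i\ge G+\rho(a_1\cdots a_{i-1})$, and (i) applies. □

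4.3. **Uses with small delay.** For $T\geq 0$, let $U(T)$ be the largest amount that a walk from $x$ can earn from its uses of delay at most $T$. The maximum is attained, since $s_n\ge\eta(n-m)$.

**Lemma 4.3.** *If $T_0\ge e^6$, then $U(T_0)\le(10+e^8\ln^2T_0)\,W$.*

*Proof.* Let $w=a_0\cdots a_n$ be a finite walk with $s_n\le T$ and $V(w)=U(T)$. We consider only loops inside $a_0\cdots a_{n-1}$. These include all returns in $w$. If there are none, then $w$ agrees with a stationary policy and $U(T)\le W$.

Otherwise, write $w=PZQ$, where $Z$ is such a loop and is a cycle. Let $L$ be its delay and $\alpha=e^{-L}$. Suppose that $\xi\ge0$ and $G$ satisfy, for every use $(a,j)$ in $Z$,

$$\sigma:=s_a(j)-jL\ge G,\qquad s_a(k)-kL\ge\sigma-\xi\quad(k>j). \tag{4.1}$$

The quantity $(1-\alpha)V(P)+\alpha V(PQ)$ is what $w$ would earn if the steps of $Z$ gave neither reward nor experience. Cancelling the use $(a,j)$ in this way removes from $F_{a,K}$ exactly the term with index $\max(j,K)$. By (4.1), that term has delay at least $\sigma+KL-\xi$. With $R_a(-1)=0$, the total loss is at most

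$$\sum_{(a,j)\in Z}e^{\xi-\sigma}\sum_{K\ge0}\big(R_a(K)-R_a(K-1)\big)e^{-KL}=(1-\alpha)\sum_{(a,j)\in Z}e^{\xi-\sigma}B_a(L).$$

Lemma 4.2(ii) now gives

$$U(T)\le\alpha U(T-L)+(1-\alpha)\left(U(\rho(P))+e^{\xi-G}W\right).$$

Since $U$ is nondecreasing and $\rho(P)\le T-L$, we obtain two inequalities:

$$U(T)\le U(T-L)+\min(1,L)\,e^{\xi-G}W, \tag{4.2}$$

$$U(T)\le U(\rho(P))+e^{\xi-G}W. \tag{4.3}$$

From now on let $Z$ be a shortest loop, of delay $L$. For it, (4.1) holds with $\xi=G=0$. Since $L\geq\eta$, iterating (4.2) gives $U(T)\le(1+T)W$ for every $T$.

Now let $9\le T\le T_0$, and put

$$\delta=\frac1{\ln T_0}\le\frac16,\qquad T'=(1-\delta)T,\qquad h=\frac{4\ln T}{T}\le1 .$$

Let $Z'$ be a shortest loop among those that end at delay at most $T'$. Let $L'$ be its delay, with $L'=\infty$ if there is no such loop.

*Case 1: $L\ge\delta T$.* Then (4.2) gives $U(T)\le U(T')+W$.

*Case 2: $L<\delta T$ and $L'\le(1+h)L$.* We apply (4.3) to $Z'$. Returns that end by delay $T'$ have delay at least $L'$, so we may take $G=0$. For each action, at most $\delta T/L+1\le2\delta T/L$ returns end later, and each falls short of $L'$ by at most $hL$. So we may take $\xi=2\delta Th\le8$. This gives $U(T)\le U(T')+e^8W$.

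*Case 3: $L<\delta T$ and $L'>(1+h)L$.* Then $Z$ ends after delay $T'$, so all its uses have delay greater than $T/2$.

A return that starts by delay $T/2$ either ends by $T'$ or has delay greater than $T/3>2L$. In both cases its delay is at least $(1+h)L$. It thus exceeds $L$ by at least a fraction $h/2$ of its own delay.

For a use $(a,j)$ in $Z$, the number $\sigma$ is $s_a(0)$ plus the excesses over $L$ of the first $j$ returns, all of which are nonnegative. Hence $\sigma\ge(h/2)(T/2)=\ln T$. Now (4.2) gives $U(T)\le U(T-L)+(L/T)W$.

In each case we have found $T_1\in[(1-\delta)T,T)$ with

$$U(T)\le U(T_1)+\frac{e^8}{\delta}\ln\frac{T}{T_1}\;W,\qquad T-T_1\ge\min(\eta,9\delta).$$

Start from $T_0$, and repeat until there is no loop or $T<9$. At that point $T\ge1$ and $U(T)\le10W$. The logarithms telescope, which proves the lemma. □

4.4. **The upper bound.** Put $\lambda=\ln m$ and $\varepsilon=1/\ln\lambda$, and assume that $m$ exceeds a large absolute constant. Fix an optimal walk.

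*Step 1: discarding three kinds of uses.* Let $g_a$ be the least delay of a closed walk through $a$, when one exists. Every return of $a$ has delay at least $g_a$. Also $g_a\le\eta m$, and $B_a(g_a)\le W$ by Lemma 4.2(i).

- The uses $(a,0)$ earn at most $W$ in total, by the classical theorem for the constant rewards $r_a(0)$.
- The uses with $k\ge1$ and $s_a(k)>kg_a+\lambda$ earn at most $\sum_ae^{-\lambda}B_a(g_a)\le W$.
- The uses with delay at most $\lambda^4$ earn $O(\ln^2\lambda)W$, by Lemma 4.3.

Call the remaining uses *timely*. They satisfy

$$k\ge1,\qquad \lambda^4<s_a(k)\le kg_a+\lambda .$$

For a timely use $(a,k)$ we have $s_a(j)\le jg_a+\lambda$ for all $j\le k$. We also have:

$$\text{Disjoint loops that precede }(a,k)\text{ and avoid }a\text{ have total delay at most }\lambda. \tag{4.4}$$

Indeed, after those loops are deleted, the use $(a,k)$ still has delay at least $kg_a$.

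*Step 2: the pace of the walk.* Let $\ell(n)$ be the least $\ell$ such that the first $n$ steps contain disjoint loops, each of delay at most $\ell$, with total delay at least $\lambda^2$. Put $\ell(n)=\infty$ if there is no such family. This function is nonincreasing. When finite, it is a multiple of $\eta$ and at most $s_n$. By its definition, for every action:

$$\text{The returns completed by time }n\text{ with delay below }\ell(n)\text{ have total delay below }\lambda^2. \tag{4.5}$$

Let $(a,k)$ be timely, with time $n$ and delay $s$. Let $I_1,\dots,I_k$ be the delays of the returns of $a$ so far. They sum to at least $s-\lambda$, so $\ell(n)$ is finite. By (4.4), $a$ lies on one of the loops that define $\ell(n)$, so $g_a\le\ell(n)$.

By (4.5), the $I_j$ that are at least $\ell(n)$ sum to at least $s/2$. Thus

$$\lambda\ge\sum_j(I_j-g_a)\ge\frac s2\left(1-\frac{g_a}{\ell(n)}\right),$$

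which gives $\ell(n)/g_a\le1+4\lambda^{-3}$. At most $\lambda^2/g_a$ of the $I_j$ are below $\ell(n)$. Therefore

$$\sum_j(\ell(n)-I_j)^+\le\frac{\lambda^2}{g_a}\,(\ell(n)-g_a)\le\frac4\lambda . \tag{4.6}$$

*Step 3: windows.* Let $n_0$ be the time of the first timely use; if there is none, Step 1 already gives the bound. Given $n_i$, let $n_{i+1}$ be the first later time $n$ of a timely use such that

$$s_n\left(\frac{\ell(n_i)}{\ell(n)}-1\right)>\varepsilon. \tag{4.7}$$

If there is no such time, set $n_{i+1}=\infty$ and stop. *Window $i$* consists of the timely uses at times in $[n_i,n_{i+1})$. Write $\ell_i=\ell(n_i)$ and $t_i=s_{n_i}$.

Let $(a,k)$ belong to window $i$, with time $n$ and delay $s$. Since $k\le s/g_a$ and (4.7) fails, $k(\ell_i-\ell(n))\le2\varepsilon$. Together with (4.6), this gives

$$\sum_{j=1}^k(\ell_i-I_j)^+\le\xi:=3\varepsilon. \tag{4.8}$$

*Step 4: the time lost in earlier windows.* We claim that every use $(a,k)$ in window $i$ satisfies

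$$s_a(k)-k\ell_i\ge G_i-\xi,\qquad\text{where } G_0=0,\quad G_i=\frac\varepsilon3\,i\,m^{-1/i}\ \ (i\ge1). \tag{4.9}$$

For $i=0$ this follows from (4.8), so let $i\ge1$. Put $J_1=s_a(0)+I_1$ and $J_j=I_j$ for $2\le j\le k$. These numbers sum to $s_a(k)$. We first show that for each $b<i$,

$$\#\{j:J_j\ge\ell_b\}\ge\frac{t_b}{3g_a}. \tag{4.10}$$

Let $\nu$ be the number of returns of $a$ completed by time $n_b$. Then $\nu<k$, and $t_b\le s_a(\nu+1)\le(\nu+1)g_a+\lambda$.

If $g_a<\lambda^2$, then by (4.5) the count in (4.10) is at least

$$\nu-\lambda^2/g_a\ge(t_b-\lambda-2\lambda^2)/g_a.$$

If $g_a\ge\lambda^2$, then by (4.5) all $\nu$ returns have delay at least $\ell_b$. When $\nu=0$, we have $J_1\ge t_b\ge\ell_b$ instead. The count is thus at least

$$\max(\nu,1)\ge(\nu+1)/2\ge(t_b-\lambda)/(2g_a).$$

Since $t_b>\lambda^4$, both cases give (4.10).

By (4.8) and (4.10),

$$s_a(k)-k\ell_i+\xi\ \ge\ \sum_j(J_j-\ell_i)^+\ \ge\ \sum_{b<i}(\ell_b-\ell_{b+1})\frac{t_b}{3g_a}.$$

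The ratio $(\ell_b-\ell_{b+1})/g_a$ is at least $\varepsilon/t_{b+1}$, by (4.7) and $g_a\le\ell_{b+1}$. It is also at least $1/m$, because $\ell_b-\ell_{b+1}\ge\eta$.

Put $u_b=\min(t_b,m)\in[1,m]$. By the inequality of arithmetic and geometric means, the last sum is at least

$$\frac\varepsilon3\sum_{b<i}\frac{u_b}{u_{b+1}}\ge\frac\varepsilon3\,i\left(\frac{u_0}{u_i}\right)^{1/i}\ge G_i .$$

This proves (4.9).

*Step 5: the value of one window.* Fix a family of loops that defines $\ell_i$. Let $Z$ be one of them, of delay $L\le\ell_i$. For each action $a$ that occurs both in $Z$ and in window $i$, choose one use $(a,j)$ in $Z$ and put $\sigma_a=s_a(j)-jL$.

The loop $Z$ precedes the window. So (4.8) and (4.9) give, for every use $(a,k)$ in the window,

$$\sigma_a\ge-\xi,\qquad s_a(k)-kL\ge\max(\sigma_a,G_i)-\xi .$$

The window therefore earns at most

$$e^\xi\sum_ae^{-\max(\sigma_a,G_i)}B_a(L)$$

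from the actions of $Z$. By Lemma 4.2(ii) with $G=-\xi$, this is at most $e^{2\xi}W$.

It is also at most $2e^{2\xi-G_i/2}W$. For the terms with $\sigma_a\ge G_i/2$, apply Lemma 4.2(ii) with $G=G_i/2$. For the other terms, use $G_i\ge\sigma_a+G_i/2$ and apply it with $G=-\xi$.

Now choose $Z$ at random from the family, with probability proportional to its delay. By (4.4), each action of the window lies on $Z$ with probability at least $1-1/\lambda$. Hence window $i$ earns at most

$$\frac{e^{2\xi}}{1-1/\lambda}\,\min\left(1,2e^{-G_i/2}\right)W. \tag{4.11}$$

The first factor is $1+o(1)$.

*Step 6: summing over windows.* Fix $\theta\in(0,1)$, and put

$$i_0=\frac{\lambda}{\theta\ln\lambda},\qquad \kappa=\frac{\lambda^{-\theta}}{6\ln\lambda}.$$

For $i\ge i_0$ we have $m^{-1/i}\ge\lambda^{-\theta}$, so $G_i/2\ge\kappa i$. Since $\kappa i_0\ge\lambda^{1-\theta}/(6\ln^2\lambda)$,

$$\sum_{i\ge i_0}e^{-G_i/2}\le\frac{e^{-\kappa i_0}}{1-e^{-\kappa}}\longrightarrow0 .$$

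Adding (4.11) over all windows, together with the uses discarded in Step 1, gives

$$V\le(1+o(1))\frac{\lambda}{\theta\ln\lambda}\,W.$$

The error term depends only on $m$ and $\theta$. Letting $\theta$ approach 1 proves the upper bound in Theorem 4.1.

4.5. **The lower bound.** Fix a large integer $q$, and for $1\le j\le q$ put

$$M=\lceil q\ln^3q\rceil+1,\qquad K_j=M^j,\qquad L_j=M^{q+1}+M^{q-j},\qquad \eta=\frac1{qM^q\ln q}.$$

Take $\beta=e^{-\eta}$. The model is a path $x=y_0\to y_1\to\dots\to y_{L_1-1}$, with an additional action from $y_{L_j-1}$ to $x$ for each $j$. Its cycles $C_1,\dots,C_q$ have lengths $L_1>\dots>L_q$. Stationary policies generate exactly the walks $C_j^\infty$.

Let $b_j$ be the action that enters $y_{L_j-1}$. It lies on $C_1,\dots,C_j$ and on no other cycle. All rewards are zero, except that

$$r_{b_j}(k)=\beta^{-(K_jL_j+L_j-2)}\quad\text{for }k\ge K_j .$$

The use $(b_j,K_j)$ thus earns exactly 1 on $C_j^\infty$.

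On $C_i^\infty$ with $i<j$, this use comes $K_j(L_i-L_j)\ge M^q(M-1)$ steps later, so it earns at most $e^{-\ln^2q}$. Also $\beta^{L_i}\le e^{-\ln^2q}$ for every $i$. Therefore

$$W\le\frac{1+qe^{-\ln^2q}}{1-e^{-\ln^2q}}=1+o(1).$$

Now consider the walk that, in round $k=0,1,\dots,K_q$, runs $C_j$ for the least $j$ with $k\le K_j$. It uses $b_j$ in every round up to $K_j$. The use $(b_j,K_j)$ comes later than on $C_j^\infty$ by at most

$$\sum_{i<j}(K_i+1)M^{q-i}\le2qM^q$$

steps. Hence $V\ge qe^{-2/\ln q}=(1-o(1))q$.

The model has at most $M^{q+2}$ actions. The largest $q$ with $M^{q+2}\le m$ is $(1+o(1))\ln m/\ln\ln m$. This completes the proof of Theorem 4.1. □

## 5. Random transitions

5.1. **Examples.** We show that determinism cannot be dropped from Theorem 2.2 or from Theorem 4.1.

**Example 5.1.** *One coin, however biased, can force endless switching.*

Fix $\beta\in(0,1)$, $p\in(0,\frac12]$, and any bounded, strictly increasing curve $r$. Choose an integer $h\ge1$ such that $w_1:=p$ exceeds $w_2:=(1-p)\beta^h$.

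There are two task states $y_1,y_2$. Each has one action, which has curve $r$ and leads to $x$. At $x$ there are two actions. Action $i$ leads directly to $y_i$ with probability $p$. Otherwise it leads to the other task, through $h$ extra steps. All other rewards are zero.

Let $J(i,j)$ be the optimal value at $x$ when the tasks have been done $i$ and $j$ times. Put $\bar r(i)=\sum_{k<i}r(k)$, and define

$$H(i,j)=\bar r(i)+\bar r(j)+\beta J(i,j),\qquad E(i,j)=H(i+1,j)-H(i,j+1).$$

The advantage of action 1 over action 2 is $\beta(w_1-w_2)E(i,j)$. With $c=1-\beta^2(w_1+w_2)>0$, the optimality equation becomes

$$H(i,j)=c\,(\bar r(i)+\bar r(j))+\beta^2\left(w_1H^++w_2H^-\right),$$

where $H^+$ and $H^-$ are the larger and the smaller of $H(i+1,j)$ and $H(i,j+1)$.

Run value iteration from $J_0=0$, so that $E_0(i,j)=r(i)-r(j)$. By symmetry, $E_n(i,i)=0$ for all $n$. Suppose that $E_n(i,j)\ge0$ whenever $i\ge j$. Then for $i>j$,

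$$E_{n+1}(i,j)=c\,(r(i)-r(j))+\beta^2\left(w_1E_n(i+1,j)+w_2E_n(i,j+1)\right)\ge c\,(r(i)-r(j)).$$

In the limit, $E(i,j)>0$ for $i>j$. So every optimal policy almost surely chooses action 1 when $i>j$, and by symmetry action 2 when $i<j$.

Away from zero, $|i-j|$ then rises with probability $p\le\frac12$ and falls otherwise. It therefore returns to zero infinitely often. From zero, $i-j$ takes each sign with probability at least $p$. Hence every optimal policy almost surely uses both actions infinitely often.

**Example 5.2.** *With random transitions, the price of stationarity is of order $m$.*

The initial state leads to one of $q$ tasks, chosen uniformly. Each task pays 0 the first time and 1 afterwards. It leads with probability $\epsilon$ to a hub, and otherwise to an absorbing state with no reward. At the hub, any task may be chosen. This model has $m=2q+2$ actions.

Repeating the first task earns at least $\epsilon\beta^3$. A stationary policy earns at most $\epsilon\beta^3/q+O(\epsilon^2)$. As $\epsilon\to0$, the ratio is therefore at least $q-o(1)$.

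Conversely, $V\le mW$ in every model with nonnegative curves. Fix $a\in\mathbf A(y)$, and let $v(z)$ be the largest expected value of $\beta^\tau$ from state $z$, where $\tau$ is the hitting time of $y$. Conditioning at successive uses of $a$ shows that every policy satisfies

$$\mathbb E\,\beta^{T_a(k)}\le v(x)\Big(\beta\sum_zp(z|a)v(z)\Big)^k.$$

Equality holds for all $k$ under a stationary policy that attains $v$ and chooses $a$ at $y$. So each action contributes at most $W$.

5.2. **Discussion.** Theorem 2.2 gives no bound on $N$, and we leave open how to compute an optimal policy for standard families of curves. The lower bound in Theorem 4.1 uses step curves, and we have not determined the price of stationarity for concave ones.

## References

[1] Y. Carmon. *Markov decision processes with general discount functions.* Report supervised by A. Shwartz, Technion, 2007.

[2] Y. Carmon and A. Shwartz. Markov decision processes with exponentially representable discounting. *Operations Research Letters*, 37:51–55, 2009.

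[3] E.A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1):152–168, 1994.

[4] M.L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

[5] T.P. Wright. Factors affecting the cost of airplanes. *Journal of the Aeronautical Sciences*, 3(4):122–128, 1936.

[6] K.J. Arrow. The economic implications of learning by doing. *Review of Economic Studies*, 29(3):155–173, 1962.

[7] J.C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41(2):148–177, 1979.

[8] H. Heidari, M. Kearns and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *Proceedings of IJCAI*, 2016.

[9] S. Song, Y. Yoon, S. Wang, W. Chen and J. Ok. Combinatorial rising bandits. arXiv:2412.00798.

[10] G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni and A.M. Metelli. Bridging rested and restless bandits with graph-triggering: rising and rotting. *Journal of Machine Learning Research*, 27, 2026. arXiv:2409.05980.

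[11] K. Chatterjee, L. Doyen and R. Singh. On memoryless quantitative objectives. arXiv:1104.3211, 2011.
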